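# FLUCTUATIONS OF FEJÉR PROCESSES FOR INFINITE SYSTEMS OF CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many times a Fejér process can move by a given distance $\varepsilon$. Consider a compatible system of convex inequalities in $\mathbf R^n$ with a finite residual function, and an initial point within distance $R$ of its solutions. The extreme relaxation with parameter $\lambda\in[1,2)$ makes at most $800\,nR^2/((2-\lambda)\varepsilon^2)$ such moves. For $n\ge3$ and $\varepsilon\le R/16$ this is the worst case up to an absolute factor. A bound of the same type holds for Patsko's process for concave-convex games. No bound independent of the system holds, even in $\mathbf R^3$, for his non-stationary process for countable systems or for the average of two extreme relaxations.

**Keywords:** Convex inequalities, Fejér maps, fluctuations, self-contracted sequences.

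## 1. INTRODUCTION

The relaxation method of Agmon [1] and of Motzkin and Schoenberg [14] corrects the most violated inequality at each step. In Eremin's theory of Fejér maps [7] this construction is the extreme relaxation. For a system of convex inequalities $f_\alpha(x)\le0$ with the set of solutions $M\ne\varnothing$ it has the form

$$x_{k+1}=x_k-\lambda\frac{d(x_k)}{\|h_k\|^2}h_k,\qquad d(x)=\sup_\alpha f_\alpha^+(x),\quad h_k\in\partial d(x_k),\quad \lambda\in(0,2). \tag{1.1}$$

It is also Polyak's subgradient method [17] for the function $d$.

Patsko [16] used (1.1) to build four convergent processes:

- a process for countable systems, which consults only the first $k$ inequalities at step $k$;
- a process for systems of continuum power, which uses the whole residual $d$;
- an average of such processes over finitely many subsystems;
- a process for concave-convex games.

None of this yields a rate of convergence of the iterates that is common to all systems. Two half-planes forming a thin wedge already make (1.1) as slow as we please. We therefore ask a different question. *How many times can the process move by a distance $\varepsilon$, if each move may take any number of steps?* Denote this number by $N(\varepsilon)$, and let $R$ bound the distance from $x_0$ to $M$.

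The answer separates the four processes. For (1.1), when $n\ge3$, $1\le\lambda<2$ and $\varepsilon\le R/16$, we prove

$$\frac1{400}\cdot\frac{nR^2}{(2-\lambda)\varepsilon^2}\ \le\ \sup N(\varepsilon)\ \le\ 800\cdot\frac{nR^2}{(2-\lambda)\varepsilon^2}. \tag{1.2}$$

The supremum is over all compatible systems with finite $d$ and all admissible initial points. No Lipschitz constant, interior point or regularity constant is involved. The quadratic variation of the trajectory is also bounded, by a polynomial in $n$. The game process obeys similar estimates, with a constant that depends on the subgradients of the payoff. For the other two processes, with $\lambda=1$, the number $N(\varepsilon)$ can be arbitrarily large for fixed $\varepsilon$ and $R$, even for linear inequalities in $\mathbf R^3$.

Let us compare this with earlier work. The classical Fejér estimate bounds the sum of squares of single steps, so it does not detect a long move made of short steps. The length of the trajectory is finite when $M$ is solid [18], and for products of projections onto suitably regular subspaces [8], but these bounds depend on the geometry of the system. Rates of metastability for Fejér sequences are given in [11], with a stochastic extension in [15]. They involve moduli of the given problem and do not bound $N(\varepsilon)$; see [2] for the difference between the two notions.

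Bounds independent of the problem are known for the length of self-contracted curves [13, 6], and hence for algorithms that generate self-contracted sequences [5, 9]. Their constants grow at least exponentially in $n$. The process (1.1) is not self-contracted: in a thin wedge its length is arbitrarily large. Our main step is to split its trajectory into many self-contracted sequences whose squared diameters have a bounded sum.

Two devices come from the study of the last iterate of subgradient methods. Iterates serve as comparison points in [19, 12]. In [4], function values are sorted into bands to obtain an error bound linear in the dimension. Those papers estimate function values, whereas we estimate the motion of the points.

## 2. GRADED AND SELF-CONTRACTED SEQUENCES: MAIN CONCEPTS AND PROPERTIES

**Definition 2.1.** A *family of intervals* is a finite list of indices $s_1<t_1\le s_2<t_2\le\dots\le s_J<t_J$. For a sequence $\{x_k\}$, the *number of $\varepsilon$-fluctuations* $N(\varepsilon)$ is the supremum of $J$ over the families with $\|x_{t_\nu}-x_{s_\nu}\|\ge\varepsilon$ for all $\nu$. The *quadratic variation* $V$ is the supremum of $\sum_\nu\|x_{t_\nu}-x_{s_\nu}\|^2$ over all families.

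Thus the whole run splits into at most $N(\varepsilon)+1$ periods, in each of which the iterates stay within $\varepsilon$ of the first point of the period.

**Definition 2.2.** Let $S\subset\mathbf R^n$, $d:S\to[0,\infty)$, $M=\{y\in S\mid d(y)=0\}\ne\varnothing$ and $q\ge2$. A sequence $\{x_k\}\subset S$ is called *$q$-graded* if it is constant after entering $M$, and for each $k$ with $x_k\notin M$ there is $g_k\ge0$ such that

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-g_k\Big(1-q\,\frac{d(y)}{d(x_k)}\Big),\qquad\forall y\in S. \tag{2.1}$$

This is a multiplicative relative of the modified Fejér sequences of [12]. Throughout, $R\ge\operatorname{dist}(x_0,M)$. Taking $y\in M$ shows that $\sum g_k\le R^2$ and that the sequence has diameter at most $2R$.

The source of (2.1) is the following standard estimate.

**Lemma 2.1.** Let $f$ be convex, $f(x)>0$, $0\ne h\in\partial f(x)$, $\lambda>0$ and $\mu=\lambda f(x)/\|h\|^2$. Then for every $y$

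$$\|x-\mu h-y\|^2\le\|x-y\|^2+\mu\big(2f^+(y)-(2-\lambda)f(x)\big).$$

**Proof:** Expand the square and use $(h,x-y)\ge f(x)-f^+(y)$ and $\mu\|h\|^2=\lambda f(x)$. ∎

**Definition 2.3.** A sequence $z_0,\dots,z_m$ is *self-contracted with defect $\Delta$* if there are $\Delta_i\ge0$ with $\sum\Delta_i\le\Delta$ and

$$\|z_{i+1}-z_c\|^2\le\|z_i-z_c\|^2+\Delta_i,\qquad 0\le i<c\le m.$$

For $\Delta=0$ this is the usual notion [6].

**Lemma 2.2.** If a sequence in $\mathbf R^n$ has diameter $D$ and is self-contracted with defect $\Delta$, then $N(\varepsilon)\le3n(D^2+\Delta)/\varepsilon^2$.

**Proof:** Take a family of $J\ge1$ intervals whose increments $w_\nu=z_{t_\nu}-z_{s_\nu}$ have length at least $\varepsilon$. For each $c$, the nonnegative function

$$H_c(i)=\|z_i-z_c\|^2+\sum_{i\le l<c}\Delta_l,\qquad 0\le i\le c,$$

is nonincreasing and does not exceed $D^2+\Delta$. Fix $\nu'$ and put $c=s_{\nu'}$, $c'=t_{\nu'}$. For $\nu<\nu'$ we have

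$$2(w_\nu,w_{\nu'})=[H_{c'}(s_\nu)-H_{c'}(t_\nu)]-[H_c(s_\nu)-H_c(t_\nu)].$$

Both brackets are nonnegative, and each sums over $\nu<\nu'$ to at most $D^2+\Delta$. Hence

$$\sum_{\nu:\ \nu<\nu'}|(w_\nu,w_{\nu'})|\le D^2+\Delta\qquad\text{for each }\nu'.$$

The Gram matrix of the vectors $u_\nu=w_\nu/\|w_\nu\|$ has trace $J$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues (Welch's bound [20]) gives

$$\frac{J^2}{n}\le\sum_{\nu,\nu'}(u_\nu,u_{\nu'})^2\le\sum_{\nu,\nu'}|(u_\nu,u_{\nu'})|\le J\Big(1+\frac{2(D^2+\Delta)}{\varepsilon^2}\Big).$$

Since $\varepsilon\le D$, the assertion follows. ∎

Put $\Lambda_n=(1+4\sqrt{n+1})^{n+1}$ and $v_n=12n\lceil\log_2\Lambda_n\rceil+1$.

**Lemma 2.3.** A self-contracted sequence in $\mathbf R^n$ with defect $0$ and diameter $D$ has length at most $\Lambda_nD$ and quadratic variation at most $v_nD^2$.

**Proof:** The length estimate follows the known argument [13, 6], which we repeat to fix the constant. Let $w_i=z_{i+1}-z_i\ne0$. For $i<l\le c$ we have $\|z_l-z_c\|\le\|z_i-z_c\|$. Consequently

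$$(z_l-z_i,z_c-z_i)\ge0,\qquad \|z_c-z_i\|\ge\|w_i\|/2.$$

Let $\zeta$ be the point of least norm in the convex hull of the unit vectors $u_c=(z_c-z_i)/\|z_c-z_i\|$, $c>i$. It is a convex combination of at most $n+1$ of them, so $\|\zeta\|\ge(n+1)^{-1/2}=:2\tau$. Also $(\zeta,u_c)\ge\|\zeta\|^2$ for all $c>i$.

Fix a $\tau$-net of the unit sphere with at most $(1+2/\tau)^n$ points. Assign to $i$ a net point $\eta$ within $\tau$ of $\zeta/\|\zeta\|$. Then $(\eta,z_c-z_i)\ge\tau\|w_i\|/2$ for all $c>i$. Telescoping over the indices assigned to one $\eta$ shows that their steps have total length at most $2D/\tau$. Summing over the net gives the length estimate.

Now take any family of intervals, and let $I=\lceil\log_2\Lambda_n\rceil$. By Lemma 2.2, for $1\le l\le I$ the increments with length in $(2^{-l}D,2^{1-l}D]$ contribute at most $12nD^2$ to the sum of squares. The remaining increments contribute at most $2^{-I}D\cdot\Lambda_nD\le D^2$. ∎

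## 3. NUMBER OF FLUCTUATIONS OF A GRADED SEQUENCE

**Theorem 3.1.** Every $q$-graded sequence in $\mathbf R^n$ satisfies

$$N(\varepsilon)\le400\,\frac{qnR^2}{\varepsilon^2}\quad(\varepsilon>0),\qquad V\le Cq^2n^2\ln(2n)\,R^2, \tag{3.1}$$

where $C$ is an absolute constant.

The proof needs three lemmas. It suffices to treat a finite segment $x_0,\dots,x_T$ with $x_0,\dots,x_{T-1}\notin M$. Put $r_k=d(x_k)$ for $k<T$, and let $r_T$ be any positive number with $r_T\ge d(x_T)$. Fix a base $\beta\ge2$ and define

$$L_k=\lfloor\log_\beta r_k\rfloor,\qquad e_k=\beta qg_k,\qquad E=\beta qR^2.$$

We call $L_k$ the *grade* of $k$. Note that $\sum e_k\le E$. Since $r_j/r_k<\beta^{L_j-L_k+1}$, inequality (2.1) gives, for $k<T$ and $j\le T$,

$$\|x_{k+1}-x_j\|^2\le\|x_k-x_j\|^2+e_k\beta^{L_j-L_k}, \tag{3.2}$$

$$\|x_{k+1}-x_j\|\le\|x_k-x_j\|\qquad\text{if }\beta\ge q\text{ and }L_j\le L_k-2. \tag{3.3}$$

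A pair $j<m$ is called *admissible* if $L_i\ge L_j$ for $j\le i<m$. For such a pair put

$$W(j,m)=\sum_{j\le i<m}e_i\beta^{L_j-L_i}.$$

**Lemma 3.1.**

1) If $(j,m)$ is admissible, then $\|x_k-x_j\|^2\le W(j,m)$ for $j\le k\le m$.

2) Suppose that in a collection of admissible pairs, the intervals $[j,m)$ with the same value of $L_j$ are disjoint. Then $\sum W(j,m)\le2E$.

**Proof:** For 1), sum (3.2). In 2), each $e_i$ occurs at most once with each of the factors $1,\beta^{-1},\beta^{-2},\dots$ ∎

We now divide the indices into chains. Set $L_{-1}=-\infty$. For $0\le m\le T$, let $\pi(m)$ be the largest $j<m$ with $L_j\le L_m$. The *chains* are the nonempty sets $\Gamma_j=\{m\mid\pi(m)=j\}$, $j\ge-1$. Thus, for $m>j$,

$$m\in\Gamma_j\iff L_m\ge L_j\ \text{ and }\ L_i>L_m\ \text{ for all } j<i<m. \tag{3.4}$$

The chain $\Gamma_{-1}$ records the successive new minima of the grade. Each other chain records the descent of the grade after step $j$. Let $D_j$ be the diameter of $\{x_m\mid m\in\Gamma_j\}$.

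**Lemma 3.2.**

1) The chain $\Gamma_j$ begins with $j+1$. If $p<p'$ are consecutive in a chain, then $L_{p'}<L_p$ and $(p,p')$ is admissible.

2) The sum of $W(p,p')$ over all consecutive pairs in all chains is at most $2E$.

3) The points of each chain form a self-contracted sequence, and the defects of all the chains add up to at most $2E$. If $\beta\ge q$, all defects can be taken to be zero.

4) $D_{-1}\le2R$ and $\sum_{j\ge0}D_j^2\le8E$.

**Proof:** 1) If $m\in\Gamma_j$, then $L_{j+1}\ge L_m\ge L_j$, so $j+1\in\Gamma_j$. By (3.4), grades decrease strictly along a chain. Let $p<p'$ be consecutive in $\Gamma_j$, and let $i$ be the first index after $p$ with $L_i<L_p$. Then $i\le p'$ and $L_i\ge L_{p'}\ge L_j$. All indices strictly between $j$ and $i$ have grade at least $L_p$. Hence $i\in\Gamma_j$, that is, $i=p'$.

2) We have just seen that $p'$ is the first index after $p$ with a lower grade. So if two intervals $[p,p')$ with the same value of $L_p$ intersect, their right ends coincide. Their left ends then coincide too, because an index belongs to one chain and has at most one predecessor in it. Apply Lemma 3.1.

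3) Let $c\ge p'$ belong to the same chain as $p$ and $p'$. Then $L_c\le L_p$, and summing (3.2) over $p\le k<p'$ gives

$$\|x_{p'}-x_c\|^2\le\|x_p-x_c\|^2+W(p,p').$$

Together with 2), this proves the first assertion. If $\beta\ge q$, the last term may be omitted. This is trivial for $c=p'$. For $c>p'$ we have $L_c\le L_p-2\le L_k-2$, and (3.3) applies.

4) The first inequality holds for the whole sequence. For $j\ge0$ let $m=\max\Gamma_j$. All indices strictly between $j$ and $m$ have grade greater than $L_j$. Hence $(j,m)$ is admissible, and such intervals $[j,m)$ with the same $L_j$ are disjoint. By Lemma 3.1, $D_j^2\le4W(j,m)$ and the sum is at most $8E$. ∎

**Lemma 3.3.** For every family of intervals in $[0,T]$ there are indices $s_\nu\le s'_\nu\le t'_\nu\le t_\nu$, with $s'_\nu$ and $t'_\nu$ in a common chain, such that

$$x_{t_\nu}-x_{s_\nu}=(x_{t'_\nu}-x_{s'_\nu})+\xi_\nu,\qquad\sum_\nu\|\xi_\nu\|^2\le15E. \tag{3.5}$$

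**Proof:** We omit the subscript $\nu$. Let $t'$ be the first index of minimal grade in $[s,t]$. By Lemma 3.1,

$$\|x_t-x_{t'}\|^2\le\sum_{t'\le i<t}e_i.$$

These quantities sum over the family to at most $E$.

Put $j=\pi(t')$. The choice of $t'$ gives $j<s$, so the chain $\Gamma_j$ begins at or before $s$. Let $s'$ be its first element with $s'\ge s$. Then $s'\le t'$.

If $s'>s$, then $s'$ has a predecessor $p<s$ in the chain, and Lemma 3.1 gives $\|x_{s'}-x_s\|^2\le4W(p,s')$. Such indices $s'\in(s,t]$ are different for different intervals of the family. By Lemma 3.2, $\sum\|x_{s'}-x_s\|^2\le8E$.

Finally, $\xi=(x_{s'}-x_s)+(x_t-x_{t'})$ and $(\sqrt8+1)^2<15$. ∎

**Proof of Theorem 3.1:** First take $\beta=2$, so that $E=2qR^2$. Consider a family whose increments have length at least $\varepsilon$. In each relation (3.5), one of the two terms has length at least $\varepsilon/2$.

The term $\xi_\nu$ is that long at most $60E/\varepsilon^2$ times. The other terms are counted in each chain separately by Lemma 2.2. With Lemma 3.2 we obtain

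$$\varepsilon^2N(\varepsilon)\le60E+12n(4R^2+8E+2E)=(120q+48n+240qn)R^2\le400\,qnR^2.$$

Now take $\beta=q$, so that $E=q^2R^2$ and the chains have defect zero. By (3.5) and Lemma 2.3,

$$V\le30E+2v_n(4R^2+8E).$$

Since $v_n=O(n^2\ln(2n))$, the theorem follows. ∎

## 4. EXTREME RELAXATION FOR A SYSTEM OF ARBITRARY POWER

Consider the system

$$f_\alpha(x)\le0,\quad\forall\alpha\in A,\qquad x\in S. \tag{4.1}$$

Here $A$ is any set, the functions $f_\alpha$ are convex on $\mathbf R^n$, and $S$ is closed and convex. We assume that the system is compatible and that $d(x)=\sup_\alpha f_\alpha^+(x)$ is finite on $S$.

We allow the most violated inequality to be found only approximately. Fix $\theta,\delta\in(0,1]$ and $x_0\in S$. If $d(x_k)=0$, put $x_{k+1}=x_k$. Otherwise choose $\alpha_k$ with $f_{\alpha_k}(x_k)\ge\theta d(x_k)$ and put

$$x_{k+1}=\mathbf{Pr}_S\Big(x_k-\lambda_k\frac{f_{\alpha_k}(x_k)}{\|h_k\|^2}h_k\Big),\qquad h_k\in\partial f_{\alpha_k}(x_k),\quad0<\lambda_k\le2-\delta. \tag{4.2}$$

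Compatibility ensures $h_k\ne0$. The case $\theta=1$ contains the processes of [16, Section 4]. It also contains (1.1), if we take the single inequality $d(x)\le0$.

**Theorem 4.1.** The process (4.2) is $q$-graded with $q=2/(\theta\delta)$. Hence (3.1) holds, and in particular

$$N(\varepsilon)\le\frac{800\,nR^2}{\theta\delta\varepsilon^2}.$$

**Proof:** Apply Lemma 2.1 to $f_{\alpha_k}$ and put $g_k=\mu(2-\lambda_k)f_{\alpha_k}(x_k)$. Then $g_k\ge\mu\theta\delta\,d(x_k)$, so for $y\in S$

$$2\mu f^+_{\alpha_k}(y)\le g_k\,q\,\frac{d(y)}{d(x_k)}.$$

Projection onto $S$ does not increase the distance to $y$. This gives (2.1). ∎

For $\theta=1$, the estimate is exact in the dimension, the accuracy and the relaxation parameter simultaneously.

**Theorem 4.2.** Let $n\ge3$, $1\le\lambda<2$ and $0<\varepsilon\le R/16$. There are a finite system of homogeneous linear inequalities in $\mathbf R^n$ and a point $x_0$ with $\|x_0\|\le R$ for which the process (1.1) satisfies

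$$N(\varepsilon)\ge\frac{nR^2}{400(2-\lambda)\varepsilon^2}.$$

**Lemma 4.1.** Let $1\le\lambda<2$, and let unit vectors $u,u'$ form an angle $\phi\in(0,\pi/2)$. There is $\kappa=\kappa(\phi)\in[\cos\phi,1)$, with $1-\kappa\le(2-\lambda)(1-\cos\phi)$, that has the following property. For $r>0$ and $v\perp u,u'$, the point $ru+v$ violates the inequality $(u-\kappa u',x)\le0$, and the relaxation step for this inequality takes it to $\kappa ru'+v$.

**Proof:** Put $a=u-\kappa u'$. We need $\lambda(a,u)=\|a\|^2$. A calculation gives

$$\lambda(a,u)-\|a\|^2=(1-\kappa)(\kappa+\lambda-1)-(2-\lambda)\kappa(1-\cos\phi).$$

This equals $(\lambda-1)\sin^2\phi\ge0$ at $\kappa=\cos\phi$ and is negative at $\kappa=1$. So it has a root in $[\cos\phi,1)$. The bound on $1-\kappa$ follows from $\kappa\le\kappa+\lambda-1$. ∎

**Proof of Theorem 4.2:** We rotate a vector slowly through successive coordinate planes, a device from the examples of Baillon [3] and Hundal [10]. One further inequality, of small weight, will restart the rotation.

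By homogeneity we may take $R=2$. Put $\rho=4\varepsilon\le1/2$ and $\eta=(2-\lambda)\rho^2\le1/4$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. For an integer $K\ge2$ put $\phi=\pi/(2K)$, $\kappa=\kappa(\phi)$ and $B=(n-2)K$. Choose $K$ so large that $\kappa^B\ge\cos^B\phi\ge1-\eta$.

Let the unit vectors $u_0,\dots,u_B$ run, in angular steps of $\phi$, along the quarter-circles from $\mathbf e_1$ to $\mathbf e_2$, from $\mathbf e_2$ to $\mathbf e_3$, and so on up to $\mathbf e_{n-1}$. Put

$$p_i=\rho\kappa^iu_i+\mathbf e_n\quad(0\le i\le B),\qquad a_i=u_i-\kappa u_{i+1}\quad(0\le i<B).$$

By Lemma 4.1, the step for the inequality $(a_i,x)\le0$ takes $p_i$ to $p_{i+1}$. Moreover,

$$(a_i,p_c)\le0\qquad\text{for } i<c\le B. \tag{4.3}$$

Indeed, let $u_i,u_{i+1}$ lie on the quarter-circle from $\mathbf e_l$ to $\mathbf e_{l+1}$. The projection of $p_c$ onto its plane is a nonnegative multiple of a unit vector on the arc from $u_{i+1}$ to $\mathbf e_{l+1}$. Let $\chi\in[0,\pi/2)$ be the angle between this vector and $u_{i+1}$. Its scalar product with $a_i$ is $\cos(\chi+\phi)-\kappa\cos\chi$, which is nonpositive because $\kappa\ge\cos\phi$.

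The angle $\phi'$ between $p_B$ and $p_0$ satisfies $\cos\phi'=1/(\|p_0\|\,\|p_B\|)\ge1-\rho^2$. Lemma 4.1 gives an inequality $(a_B,x)\le0$ whose step takes $p_B$ to $\gamma p_0$, where

$$\gamma=\kappa(\phi')\frac{\|p_B\|}{\|p_0\|}\ge(1-\eta)\kappa^B\ge1-2\eta.$$

Choose positive weights $\omega_B,\omega_{B-1},\dots,\omega_0$, in this order, so that $\omega_i(a_i,p_i)>\omega_c(a_c,p_i)$ for all $c>i$. Consider the system

$$\omega_i(a_i,x)\le0,\qquad i=0,\dots,B.$$

By (4.3), the $i$-th inequality is the only most violated one at $p_i$ and at every positive multiple of $p_i$. So the process started at $x_0=p_0$ passes through $p_0,\dots,p_B,\gamma p_0,\dots,\gamma p_B,\gamma^2p_0,\dots$

The $k$-th round contains the $n-1$ moves

$$\gamma^kp_0\to\gamma^kp_K\to\gamma^kp_{2K}\to\dots\to\gamma^kp_B\to\gamma^{k+1}p_0.$$

In the $l$-th move, the $l$-th coordinate falls from at least $\gamma^k\rho/2$ to zero. For $0\le k\le1/(4\eta)$ we have $\gamma^k\ge1-2k\eta\ge1/2$, so each of these moves has length at least $\rho/4=\varepsilon$. Therefore

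$$N(\varepsilon)\ge\frac{n-1}{4\eta}=\frac{(n-1)R^2}{256(2-\lambda)\varepsilon^2}.$$

Since $n-1\ge2n/3$, the theorem is proved. ∎

Theorems 4.1 and 4.2 give (1.2). The example uses inequalities of very different scales. For small $\varepsilon$ this cannot be avoided, since normalization removes the dimension from the leading term.

**Theorem 4.3.** Let $f_\alpha(x)=(a_\alpha,x)-b_\alpha$ with $\|a_\alpha\|=1$. Then the process (4.2) satisfies, with $q=2/(\theta\delta)$,

$$N(\varepsilon)\le124\,\frac{q^2R^2}{\varepsilon^2}+4\Lambda_n\frac R\varepsilon.$$

**Proof:** The function $d$ is 1-Lipschitz and $\|x_{k+1}-x_k\|\le2d(x_k)$. Hence $d(x_{k+1})\le3d(x_k)$. Use the construction of Section 3 with $\beta=q$ and $r_T=3r_{T-1}$. Then $L_{k+1}\le L_k+2$, so each chain $\Gamma_j$ with $j\ge0$ has at most three elements.

Count the terms of length at least $\varepsilon/2$ in (3.5). A chain with $j\ge0$ supplies at most $8D_j^2/\varepsilon^2$ of them, which gives at most $64E/\varepsilon^2$ in all. The terms $\xi_\nu$ supply at most $60E/\varepsilon^2$. By Lemma 2.3, the chain $\Gamma_{-1}$ has length at most $2\Lambda_nR$, so it supplies at most $4\Lambda_nR/\varepsilon$. It remains to recall that $E=q^2R^2$. ∎

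**Remark.** Since $V\ge\varepsilon^2N(\varepsilon)$, for fixed $\lambda\in[1,2)$ the worst value of $V/R^2$ for (1.1) has order between $n$ and $n^2\ln n$. We have not determined its exact order.

## 5. NON-STATIONARY PROCESS FOR A COUNTABLE SYSTEM

For a system $f_j(x)\le0$, $j=0,1,\dots$, the process of [16, Section 3] is

$$x_{k+1}=x_k-\lambda_k\frac{d_k^+(x_k)}{\|h_k\|^2}h_k,\qquad d_k=\max_{j\le k}f_j,\quad h_k\in\partial d_k(x_k). \tag{5.1}$$

It converges to a solution if the system is compatible, $\sup_jf_j$ is finite everywhere, and $\lambda_k\in[\delta,2-\delta]$ [16, Theorem 3.2]. Nevertheless, nothing like Theorem 4.1 holds for it.

**Theorem 5.1.** Let $\psi$ be any function from $(0,1]$ to the positive integers. There are a countable system in $\mathbf R^3$,

$$f_j(x)=(a_j,x)-b_j\le0,\qquad\|a_j\|=1,\quad b_j\ge0,$$

a unit vector $x_0$, and numbers $1=\varepsilon_1>\varepsilon_2>\dots\to0$ such that the process (5.1) with $\lambda_k=1$ satisfies $N(\varepsilon_l)\ge\psi(\varepsilon_l)$ for all $l$.

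For such a system $0\in M$ and $\sup_jf_j(x)\le\|x\|$, so the convergence theorem applies to it.

In this section and the next we use the standard slowly shrinking spiral. Given $0\ne P_0\in\mathbf R^2$, a positive integer $J$ and $\sigma\in\{1,2\}$, put $\phi=\pi/K$ and $B=JK$. For $i=1,\dots,B$, obtain $P_i$ from $P_{i-1}$ by rotating through $\phi$ and multiplying by $\cos^\sigma\phi$. Take $K\ge3$ so large that $\|P_B\|\ge\|P_0\|/2$. Then

$$\|P_{lK}-P_{(l-1)K}\|\ge\|P_0\|,\qquad l=1,\dots,J. \tag{5.2}$$

Let $u_i$ be the unit vector along $P_{i-1}-P_i$. For $\sigma=2$ we have $(u_i,P_i)>0$. For $\sigma=1$ the point $P_i$ is the projection of $P_{i-1}$ onto the line $u_i^\perp$, and $(u_i,P_{i-1})>0$.

**Proof of Theorem 5.1:** Write $x=[P,s]\in\mathbf R^2\times\mathbf R$. We list the inequalities, with repetitions, so that the maximum defining $d_k(x_k)$ is attained only by the $k$-th inequality and its copies.

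The list is built in rounds. A round starts at a point $[P_0,0]$ with $\|P_0\|=\rho$. At that moment, all inequalities already listed, except $-s\le0$, hold on the set $\{\|P\|\le\rho,\ s\le0\}$. In the first round $\rho=1$.

Take the spiral with $\sigma=2$ and $J=\psi(\rho)$. Choose $\rho'>0$ with $2\rho'<(u_i,P_i)$ for all $i$, and put $\ell_i(P)=(u_i,P)-\rho'$. Then $\ell_i>\rho'$ on the segment $[P_{i-1},P_i]$, and $\ell_i\le\rho$ on the disc $\|P\|\le\rho$.

For a positive integer $K_i$ define $\vartheta_i\in(0,\pi/2)$ by

$$\cos^{2K_i}\vartheta_i=\ell_i(P_i)/\ell_i(P_{i-1}).$$

The angle $\vartheta_i$ tends to zero as $K_i$ grows. We can therefore choose $K_B,K_{B-1},\dots,K_1$, in this order, so that

$$\rho\sin\vartheta_i<\rho',\qquad\rho\sin\vartheta_j<\rho'\sin\vartheta_i\cos\vartheta_i\quad(j<i). \tag{5.3}$$

For $i=1,\dots,B$ in turn, append to the list $K_i$ copies of the pair

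$$A_i(x):=\ell_i(P)\sin\vartheta_i+s\cos\vartheta_i\le0,\qquad -s\le0.$$

We check that each inequality is used at the step when it appears.

1\. Let the current point be $[P,0]$ with $P\in[P_{i-1},P_i]$, and let $A_i\le0$ be the new inequality. Here $A_i>\rho'\sin\vartheta_i$, while $A_j\le\rho\sin\vartheta_j$ for $j<i$. The remaining inequalities hold. By (5.3), $A_i$ is selected, and the next point is

$$\big[\,P-\ell_i(P)\sin^2\vartheta_i\;u_i,\ \ -\ell_i(P)\sin\vartheta_i\cos\vartheta_i\,\big].$$

2\. At this point $A_i=0$ and $-s>\rho'\sin\vartheta_i\cos\vartheta_i$. Again $A_j\le\rho\sin\vartheta_j$ for $j<i$, and the remaining inequalities hold. By (5.3), the inequality $-s\le0$ is selected, and $s$ returns to zero.

Each pair of steps multiplies $\ell_i(P)$ by $\cos^2\vartheta_i$. Hence $P$ stays on the segment and reaches $P_i$ after exactly $K_i$ pairs. The process thus passes through all the points $[P_i,0]$. By (5.2), it makes $\psi(\rho)$ moves of length at least $\rho$.

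We close the round with the inequality $(u,P)\le\rho'$, where $u=P_B/\|P_B\|$. Its residual at $[P_B,0]$ exceeds $\rho'$, so by (5.3) it is selected. The next point is $[\rho'u,0]$. All listed inequalities except $-s\le0$ hold on $\{\|P\|\le\rho',\ s\le0\}$, and the next round can start with radius $\rho'<\rho/2$. The successive radii are the required numbers $\varepsilon_l$. ∎

**Remark.** By Theorem 4.1, the bound is restored if the inequality used at each step has at least a fixed fraction $\theta$ of the full residual.

## 6. CASE OF A SYSTEM DIVIDED INTO TWO SUBSYSTEMS

Let $\varphi_1,\varphi_2$ be the extreme relaxations, with $\lambda=1$, for two subsystems. The simplest process of [16, Section 5] is

$$x_{k+1}=\tfrac12\varphi_1(x_k)+\tfrac12\varphi_2(x_k). \tag{6.1}$$

If the second subsystem is one linear inequality, then $\varphi_2$ is a projection, and the composition $\varphi_2\varphi_1$ is covered by Theorem 4.1. The average behaves quite differently.

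**Theorem 6.1.** For every $J$ there are two finite subsystems of homogeneous linear inequalities in $\mathbf R^3$, the second consisting of one inequality, and a point $x_0$ of norm $\sqrt2$, for which the process (6.1) satisfies $N(1/2)\ge J$.

**Proof:** Write $x=[Q,s]\in\mathbf R^2\times\mathbf R$. The second subsystem is $-s\le0$.

First suppose that the first subsystem is one inequality $l(x)=s+c\,(u,Q)\le0$, with $c>0$ and $\|u\|=1$. Let $x$ lie at distances $\rho_1,\rho_2>0$ from the two half-spaces. The scalar product of their unit normals is $-\gamma$, where $\gamma=(1+c^2)^{-1/2}\in(0,1)$. So the step (6.1) replaces the distances by

$$(\rho_1+\gamma\rho_2)/2\qquad\text{and}\qquad(\rho_2+\gamma\rho_1)/2.$$

Under iteration both stay positive and tend to zero. The component of $x$ orthogonal to both normals does not change. Hence $s\to0$ through negative values, and $Q$ tends to the projection of its initial value onto $u^\perp$.

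Now take the spiral with $\sigma=1$ and $\|P_0\|=1$. Choose $\eta>0$ so that $B\eta<1/4$ and $B\eta<(u_i,P_{i-1})$ for all $i$. We construct forms $l_i(x)=s+c_i(u_i,Q)$ with $c_i>0$, times $0=k_0<k_1<\dots<k_B$, and points $x_k=[Q_k,s_k]$ with $s_k<0$, such that:

1) for $k_{i-1}\le k<k_i$ we have $l_i(x_k)>0$, and $x_{k+1}$ results from the averaged step for $l_i\le0$ and $-s\le0$;

2) $l_i(x_k)\le0$ for $k<k_{i-1}$;

3) $\|Q_{k_i}-P_i\|\le i\eta$.

Start with $x_0=[P_0,-1]$, and choose $c_1$ so that $l_1(x_0)>0$. Suppose that $k_{i-1}$ and $c_i$ have been chosen, with $l_i(x_{k_{i-1}})>0$. Continue the sequence by averaged steps for $l_i\le0$ and $-s\le0$. As shown above, $s_k\to0$ and $Q_k\to\bar Q$. Since projection is nonexpansive, $\|\bar Q-P_i\|\le(i-1)\eta$. Thus 3) holds for every sufficiently large choice of $k_i$. If $i=B$, make any such choice.

If $i<B$, then $(u_{i+1},\bar Q)>0$, so the ratios $(u_{i+1},Q_k)/|s_k|$ tend to $+\infty$. There are therefore arbitrarily large $k$ at which the ratio is positive and exceeds all its earlier values, counted from time $0$. Take such a $k$ as $k_i$. Choose $c_{i+1}>0$ so that $1/c_{i+1}$ is below this ratio and above all the earlier ones. Then $l_{i+1}(x_{k_i})>0$, and 2) holds for $l_{i+1}$. This completes the induction.

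Finally, choose positive weights $\omega_1,\dots,\omega_B$, in this order, so that $\omega_il_i(x_k)>\omega_jl_j(x_k)$ for $j<i$ and $k_{i-1}\le k<k_i$. This is possible by 1). Let the first subsystem be $\omega_il_i(x)\le0$, $i=1,\dots,B$. By 2), its only most violated inequality at these $x_k$ is the $i$-th.

So the constructed points are the first iterates of (6.1). By 3) and (5.2), they make $J$ moves of length at least $1-2B\eta>1/2$. ∎

**Remark.** If every subsystem is a single linear inequality, averaging causes no such difficulty. Let $\rho_j(x)$ be the distance to the $j$-th half-space, $\alpha_j>0$ its averaging weight, and $0<\lambda_j\le2-\delta$ its relaxation parameter, with $\delta\in(0,1]$. Put $d=(\sum\alpha_j\lambda_j\rho_j^2)^{1/2}$. By Lemma 2.1, convexity and the Cauchy–Schwarz inequality, one step increases $\|x-y\|^2$ by at most $2d(x)d(y)-\delta d(x)^2$. The process is therefore $(2/\delta)$-graded.

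## 7. FLUCTUATIONS OF THE PROCESS FOR CONCAVE-CONVEX GAMES

Let $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ be nonempty convex compact sets. Let $F(x,y)$ be continuous on $\mathbf R^n\times\mathbf R^m$, concave in $x$ and convex in $y$. Let $G$ bound the norms of its partial supergradients in $x$ and subgradients in $y$ on $X\times Y$. For $z=[x,y,t]\in S:=X\times Y\times\mathbf R$ put

$$d_1(z)=\big(t-\min_{v\in Y}F(x,v)\big)^+,\qquad d_2(z)=\big(\max_{w\in X}F(w,y)-t\big)^+,\qquad d=\max\{d_1,d_2\}.$$

The zeros of $d$ are the triples formed by a pair of optimal strategies and the value of the game. They exist by the minimax theorem.

Let $v$ and $w$ attain the two extrema. Let $h_1$ be a supergradient of $F(\cdot,v)$ at $x$, and $h_2$ a subgradient of $F(w,\cdot)$ at $y$. A step of the process of [16, Section 6] takes $z$ to

$$z'=\Big[\mathbf{Pr}_X(x+\mu_1h_1),\ \mathbf{Pr}_Y(y-\mu_2h_2),\ t+\frac{\mu_2-\mu_1}2\Big],\qquad\mu_i=\frac{\lambda_id_i(z)}{1+\|h_i\|^2}. \tag{7.1}$$

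This process also combines two extreme relaxations. However, the variable $t$ keeps the norms of the subgradients between $1$ and $\sqrt{1+G^2}$, and this excludes the behaviour found in Section 6. Since $t$ enters both subsystems, we measure distances in the norm

$$\|z\|_*^2=\|x\|^2+\|y\|^2+2t^2.$$

**Theorem 7.1.** Let $z_0\in S$ and $\lambda_1,\lambda_2\in[\delta,2-\delta]$, where $\delta\in(0,1]$. In the norm $\|\cdot\|_*$ the process (7.1) is $q$-graded with $q=8(1+G^2)/\delta^2$. Hence it has finite quadratic variation, and

$$N(\varepsilon)\le\frac{3200\,(1+G^2)(n+m+1)R^2}{\delta^2\varepsilon^2}.$$

**Proof:** Let $\bar z=[\bar x,\bar y,\bar t]\in S$. Apply Lemma 2.1 to the function $t-F(x,v)$ of $[x,t]$ and to the function $F(w,y)-t$ of $[y,t]$. If $d_i(z)=0$, then $\mu_i=0$ and the corresponding estimate is trivial. The last coordinate $t'$ of $z'$ satisfies

$$2(t'-\bar t)^2\le(t-\mu_1-\bar t)^2+(t+\mu_2-\bar t)^2.$$

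Adding the two estimates and using the nonexpansiveness of the projections, we get

$$\|z'-\bar z\|_*^2\le\|z-\bar z\|_*^2+\sum_{i=1}^2\mu_i\big(2d_i(\bar z)-\delta d_i(z)\big).$$

Here $\mu_i\le2d(z)$ and $\sum_i\mu_id_i(z)\ge\delta d(z)^2/(1+G^2)$. The last sum in the display is therefore at most

$$8d(z)d(\bar z)-\frac{\delta^2d(z)^2}{1+G^2}.$$

This is (2.1) with $g=\delta^2d(z)^2/(1+G^2)$ and the stated $q$. Apply Theorem 3.1 in the Euclidean space $(\mathbf R^{n+m+1},\|\cdot\|_*)$. ∎
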